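\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\dto}{\overset{d}{\rightarrow}}

\title{Electric vehicle charging: a short pathwise proof\\ of the diffusion limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Aveklouris, Nakahira, Vlasiou and Zwart stated a diffusion limit for a Markovian
charging station with limited space and limited power, under square-root staffing
and weak convergence of the scaled initial state. We deduce it from one
deterministic inequality, which bounds the distance between the station and its
limit by an error in their inputs. The proof uses no martingales, no stochastic
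boundedness estimates, no fluid limit and no moment assumptions.
\end{abstract}

\section{Introduction}

A charging station for electric vehicles (EVs) can run short of parking spaces, and
it can run short of power. Aveklouris, Nakahira, Vlasiou and Zwart \cite{ANVZ}
proposed a Markovian queue with both constraints. Their theorem
\cite[Section 3.3]{ANVZ} concerns the square-root staffing regime of
\cite{HW,GMR}. It says that if the scaled initial state converges, then the scaled
numbers of uncharged and of parked EVs converge to a two-dimensional reflected
diffusion with piecewise linear drift.

The theorem appears in \cite{ANVZ} without proof. Aveklouris, Vlasiou and Zwart
\cite[Theorem 4.5 and Section 6.3]{AVZ} prove it, for initial states with finite
means, by the martingale method surveyed by Pang, Talreja and Whitt \cite{PTW}.
The obstacle is a circularity: the queue is driven by Poisson processes read at
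random clocks, and these clocks depend on the queue. The martingale method resolves
it in stages. One identifies martingales and their quadratic variations, proves
stochastic boundedness of the martingales and then of the queue, and deduces a
fluid limit. One then applies a random time change theorem and the continuous
mapping theorem. A variant without martingales \cite[Section 4.3]{PTW}, which
follows Mandelbaum and Pats \cite{MP}, still proves a fluid limit first and then
takes the last two steps.

We show that these preliminary limit theorems can be dropped, because the limit
path itself supplies the only bound that is needed. Take a box that contains this
path with a margin of one. As long as the scaled queue is in the box, its clocks
are within $O(n^{-1/2})$ of deterministic ones. Its noise is then close to the
limiting noise, so the queue is close to the limit path and cannot leave the box.
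This is Proposition~\ref{P:bound}. Once the queue is constructed, the only
probabilistic input is the functional central limit theorem for the Poisson
process, in almost sure form.

The tools are classical. Coupling a chain to a diffusion through time-changed
Poisson processes is due to Kurtz \cite{Kurtz}. Solving a reflected equation
through its unreflected part goes back to Anderson and Orey \cite{AO}; see
\cite[Section 7.2]{PTW} for queues with finite capacity. Combining an exit time
with Gronwall's inequality is a familiar way to prove fluid limits; see Darling and
Norris \cite[Section 4]{DN}. The simplification comes from applying this last
device directly on the diffusion scale, around a path of the reflected diffusion.

\section{Model description}

We use the model and notation of \cite{ANVZ}. EVs arrive in a Poisson stream of
rate $\lambda$ at a station with $K$ spaces, and those that find it full are lost.
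Parking times and charging requirements are independent and exponential, with rates
$\mu>0$ and $\nu>0$. An EV stays for exactly its parking time, charged or not. Let
$Q(t)$ count the parked EVs and $U(t)$ the uncharged ones among them. The latter
share a total power $U(t)\wedge M$, where $0<M\le K$.

Thus $(U,Q)$ is a Markov chain with the four types of events below. We regard a
lost EV as an arrival whose jump is cancelled on the spot. The last two columns are
used in Section~\ref{S:dyn}.

\begin{center}
\begin{tabular}{clcc|cc}
$j$ & event & jump $v_j$ & rate & $r_j$ & $g_j(x_1,x_2)$\\ \hline
0 & arrival & $(1,1)$ & $\lambda$ & $\nu+\mu$ & $0$\\
1 & charging ends & $(-1,0)$ & $\nu(U\wedge M)$ & $\nu$ & $\nu(x_1\wedge\beta)$\\
2 & uncharged EV leaves & $(-1,-1)$ & $\mu U$ & $\mu$ & $\mu x_1$\\
3 & charged EV leaves & $(0,-1)$ & $\mu(Q-U)$ & $\nu$ & $\mu(x_2-x_1)$
\end{tabular}
\end{center}

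We write $|\cdot|$ for the maximum norm and $\|x\|_t=\sup_{s\le t}|x(s)|$. The
space $\D^m$ of c\`adl\`ag paths from $[0,\infty)$ to $\R^m$ carries the Skorokhod
$J_1$ topology. In it, convergence to a continuous path is the same as uniform
convergence on bounded intervals.

\section{Main results}

We state the theorem and solve the limit equation. We then check that the station
satisfies the same equation, and compare the two solutions.

\subsection{Diffusion approximation}

Fix $\beta,\kappa\in\R$. For $n$ large enough that $0<M_n\le K_n$, the $n$th
station has parameters
\[
\lambda_n=n(\nu+\mu),\qquad M_n=n+\beta\sqrt n,\qquad
K_n=\lfloor \lambda_n/\mu+\kappa\sqrt n\rfloor .
\]
Define
\[
X_n=(\hat U_n,\hat Q_n)
=\Big(\frac{U_n-n}{\sqrt n},\ \frac{Q_n-\lambda_n/\mu}{\sqrt n}\Big),
\qquad \kappa_n=\frac{K_n-\lambda_n/\mu}{\sqrt n},
\]
so that $\hat Q_n\le\kappa_n$ and $\kappa_n\to\kappa$. Let $\sqrt n\,Y_n(t)$ be the
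number of EVs lost during $[0,t]$. Finally, put
\[
b(x_1,x_2)=\big(-\nu(x_1\wedge\beta)-\mu x_1,\ -\mu x_2\big).
\]

\begin{thm}\label{T:main}
If $X_n(0)\dto X(0)$, then $(X_n,Y_n)\dto(X,Y)$ in $\D^3$. Here $X=(\hat U,\hat Q)$
and $Y$ are continuous, and they form the pathwise unique solution of
\begin{equation}\label{eq:SDE}
dX(t)=b(X(t))\,dt+\sqrt{2(\nu+\mu)}\,dW(t)-(1,1)\,dY(t)
\end{equation}
such that $\hat Q\le\kappa$, $Y$ is nondecreasing, $Y(0)=0$ and
$\int_0^\infty\ind{\hat Q(t)<\kappa}\,dY(t)=0$. The process
$W=(W_{\hat U},W_{\hat Q})$ is a driftless Brownian motion, independent of $X(0)$,
with standard components and
$2(\nu+\mu)\,\mathbb{E}[W_{\hat U}(t)W_{\hat Q}(t)]=(\nu+2\mu)t$.
\end{thm}

This is the theorem of \cite{ANVZ}, together with the convergence of $Y_n$. The
conditions $\hat Q\le\kappa$ and $Y(0)=0$ are implicit there.

\subsection{The limit equation}

Let $k\in\R$ and let $w\in\D^2$ satisfy $w_2(0)\le k$. We say that
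$(x,y)\in\D^2\times\D^1$ \emph{solves the problem $(w,k)$} if
\begin{gather}
x(t)=w(t)+\int_0^t b(x(s))\,ds-y(t)\,v_0,\qquad t\ge0,\label{eq:path}\\
x_2\le k,\qquad y\text{ is nondecreasing},\qquad y(0)=0,\qquad
\int_0^\infty\ind{x_2(t)<k}\,dy(t)=0.\label{eq:refl}
\end{gather}
We use Skorokhod's one-dimensional reflection lemma \cite[Theorem 6.1]{CY}: if
$z\in\D^2$, $z_2(0)\le k$ and $x_2=z_2-y$, then \eqref{eq:refl} holds if and only
if $y$ equals
\[
\ell_k(z)(t):=\sup_{s\le t}\,(z_2(s)-k)^+ .
\]
Note that $b$ is Lipschitz with constant $a:=\nu+\mu$.

\begin{prop}\label{P:lip}
The problem $(w,k)$ has exactly one solution $(x,y)$, and it is continuous if $w$
is. If $(x',y')$ solves the problem $(w',k')$, then for all $t\ge 0$,
\begin{equation}\label{eq:lip}
\|(x,y)-(x',y')\|_t\le 2e^{2at}\big(\|w-w'\|_t+|k-k'|\big).
\end{equation}
\end{prop}

\begin{proof}
Substitute $z=x+yv_0$. By the reflection lemma, $(x,y)$ is a solution if and only
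if $y=\ell_k(z)$ and $z=Fz$, where
\[
Fz(t):=w(t)+\int_0^t b\big(z(s)-\ell_k(z)(s)\,v_0\big)\,ds .
\]
Given two solutions as in the statement, let $\Delta(t)=\|z-z'\|_t+|k-k'|$. The
formula for $\ell_k$ gives $\|y-y'\|_t\le \Delta(t)$, so
$\|x-x'\|_t\le2\Delta(t)$. Therefore
\[
\Delta(t)\le\|w-w'\|_t+|k-k'|+2a\int_0^t \Delta(s)\,ds .
\]
Gronwall's inequality yields \eqref{eq:lip}, and with it uniqueness.

The same computation gives $\|Fz-Fz'\|_t\le2a\int_0^t\|z-z'\|_s\,ds$ for all
$z,z'\in\D^2$. Hence $\|F^{m+1}w-F^mw\|_t\le\|Fw-w\|_t\,(2at)^m/m!$, and $F^mw$
converges locally uniformly to a fixed point $z$. If $w$ is continuous, so are $z$
and $\ell_k(z)$.
\end{proof}

The iteration also shows that the solution on $[0,t]$ is a measurable function of
$w$ on $[0,t]$.

\subsection{System dynamics}\label{S:dyn}

The rate of type $j$ in the $n$th station is exactly $nr_j+\sqrt n\,g_j(X_n)$, with
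$r_j$ and $g_j$ as in the table. Summing over its four rows gives
\begin{equation}\label{eq:sums}
\sum_j r_jv_j=0,\qquad \sum_j g_jv_j=b,\qquad
\sum_j r_jv_jv_j^{\top}=
\begin{bmatrix}2(\nu+\mu)&\nu+2\mu\\ \nu+2\mu&2(\nu+\mu)\end{bmatrix}.
\end{equation}

\paragraph{The station.}
Let $N_{n,0},\dots,N_{n,3}$ be independent unit-rate Poisson processes, independent
of $X_n(0)$. Build the station one event at a time, letting an event of type $j$
occur whenever its integrated rate $n\tau_{n,j}(t)$ reaches a jump time of
$N_{n,j}$. The clocks are thus
\begin{equation}\label{eq:clock}
\tau_{n,j}(t)=r_jt+\frac1{\sqrt n}\int_0^t g_j(X_n(s))\,ds\ \ge 0 .
\end{equation}
This is the usual time-change construction \cite[Section 6.4]{EK}. It gives the
required chain because, after each event, the four distances to the next jump times
are again independent unit exponentials, independent of the past. Counting events,
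\[
(U_n,Q_n)(t)=(U_n,Q_n)(0)+\sum_j v_jN_{n,j}(n\tau_{n,j}(t))-\sqrt n\,Y_n(t)\,v_0 .
\]
Put $B_{n,j}(s)=(N_{n,j}(ns)-ns)/\sqrt n$. Center the last equation, divide by
$\sqrt n$, and use \eqref{eq:clock} and the first two identities in
\eqref{eq:sums}. The result is \eqref{eq:path} for $(X_n,Y_n)$, with input
\begin{equation}\label{eq:wn}
w_n(t)=X_n(0)+\sum_j v_jB_{n,j}(\tau_{n,j}(t)).
\end{equation}
Moreover, $\hat Q_n\le\kappa_n$, and $Y_n$ jumps only when $\hat Q_n=\kappa_n$. So
$(X_n,Y_n)$ solves the problem $(w_n,\kappa_n)$.

\paragraph{The limit.}
Let $B_0,\dots,B_3$ be independent standard Brownian motions, independent of
$X(0)$, and put
\begin{equation}\label{eq:w}
w(t)=X(0)+\sum_j v_jB_j(r_jt).
\end{equation}
By the third identity in \eqref{eq:sums}, this sum is $\sqrt{2(\nu+\mu)}\,W(t)$
with $W$ as in Theorem~\ref{T:main}. Also $\hat Q(0)\le\kappa$ almost surely, since
$\hat Q_n(0)\le\kappa_n\to\kappa$. Equation \eqref{eq:SDE} with its side conditions
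is therefore the problem $(w,\kappa)$. By Proposition~\ref{P:lip} it has a unique
solution $(X,Y)$, which is continuous and adapted.

\subsection{A pathwise bound and the proof of the theorem}

Suppose that the inputs of the station and of the limit are given on one
probability space. Fix a sample point and $T>0$, and set
\[
R=1+\|X\|_T,\qquad c=T\max_j\sup_{|x|\le R}|g_j(x)|,
\]
\begin{equation}\label{eq:eps}
\varepsilon_n=|X_n(0)-X(0)|+|\kappa_n-\kappa|
+\sum_j\ \sup_{\substack{0\le t\le T,\ s\ge0\\ |s-r_jt|\le c/\sqrt n}}
|B_{n,j}(s)-B_j(r_jt)| .
\end{equation}
The point of this definition is that $\varepsilon_n$ involves only the inputs and
the limit. It does not involve the evolution of the station or its clocks.

\begin{prop}\label{P:bound}
If $2e^{2aT}\varepsilon_n<1$, then
$\|(X_n,Y_n)-(X,Y)\|_T\le2e^{2aT}\varepsilon_n$.
\end{prop}

\begin{proof}
Let $\sigma=T\wedge\inf\{t\ge0:|X_n(t)|\ge R\}$. Since $|X_n|<R$ on $[0,\sigma)$,
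\eqref{eq:clock} gives $|\tau_{n,j}(t)-r_jt|\le c/\sqrt n$ for all $t$ in the
closed interval $[0,\sigma]$. Comparing \eqref{eq:wn} with \eqref{eq:w}, and using
$|v_j|=1$, we get $\|w_n-w\|_\sigma+|\kappa_n-\kappa|\le\varepsilon_n$. By
\eqref{eq:lip},
\[
\|(X_n,Y_n)-(X,Y)\|_\sigma\le2e^{2aT}\varepsilon_n<1 .
\]
In particular, $|X_n(\sigma)|<R$. If $\sigma<T$, right continuity would give
$|X_n(\sigma)|\ge R$. Hence $\sigma=T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:main}]
The functional central limit theorem for the Poisson process states that
$B_{n,j}\dto B_j$ in $\D^1$ \cite[Section 4.2]{PTW}. By independence,
\[
(X_n(0),B_{n,0},\dots,B_{n,3})\dto(X(0),B_0,\dots,B_3).
\]
By Skorokhod's representation theorem \cite[Theorem 3.1.8]{EK}, these random
elements have copies on one probability space that converge almost surely. Build
the stations and the limit from these copies, as in Section~\ref{S:dyn}.

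Fix a sample point at which the convergence holds, and any $T>0$. The $j$th
supremum in \eqref{eq:eps} is at most
\[
\|B_{n,j}-B_j\|_{r_jT+c}
+\sup\big\{|B_j(s)-B_j(s')|:\ s,s'\in[0,r_jT+c],\ |s-s'|\le c/\sqrt n\big\}.
\]
Both terms tend to zero, since $B_j$ is continuous and $c$ does not depend on $n$.
So $\varepsilon_n\to0$, and Proposition~\ref{P:bound} gives
$\|(X_n,Y_n)-(X,Y)\|_T\to0$. Thus $(X_n,Y_n)\to(X,Y)$ almost surely in $\D^3$, and
hence in distribution.
\end{proof}

\section{Discussion and extensions}

The rounding of the parameters plays no role, since only $\kappa_n\to\kappa$ was
used. One may also take $M_n=n+\beta_n\sqrt n$ with $\beta_n\to\beta$, for instance
to make $M_n$ an integer. This changes $g_1$ by at most $\nu|\beta_n-\beta|$, and
we absorb the resulting drift in $w_n$. For large $n$ it then suffices to add
$\nu T$ to $c$ and $\nu T|\beta_n-\beta|$ to $\varepsilon_n$. With unlimited
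parking, $K_n=\kappa=\infty$, the proof applies after deleting the reflection terms
and the terms $|k-k'|$ and $|\kappa_n-\kappa|$.

Proposition~\ref{P:bound} also gives a rate. Take the parameters of
Theorem~\ref{T:main}, and suppose that the initial states can be coupled with
$|X_n(0)-X(0)|=O_P(n^{-1/4})$. By the Koml\'os--Major--Tusn\'ady approximation
\cite[Section 7.5]{EK}, a unit-rate Poisson process $N$ and a standard Brownian
motion $B$ can be coupled so that
$\sup_{s\ge0}|N(s)-s-B(s)|/\log(2\vee s)<\infty$ almost surely. For each $n$, use
four independent copies of $(N,B(n\,\cdot)/\sqrt n)$, independent of the initial
states, as the pairs $(N_{n,j},B_j)$. The law of $(c,B_0,\dots,B_3)$ does not
depend on $n$. In the last display of the proof of Theorem~\ref{T:main}, the first
term is then $O_P(n^{-1/2}\log n)$, and the second is $O_P(n^{-1/4}\sqrt{\log n})$
by L\'evy's modulus of continuity. Hence each station can be coupled with a copy of
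the limit so that, for fixed $T$,
\[
\|(X_n,Y_n)-(X,Y)\|_T=O_P\big(n^{-1/4}\sqrt{\log n}\big).
\]

All these estimates concern finite time horizons. They do not address the invariant
distribution of \eqref{eq:SDE}, whose computation for finite $\kappa$ is left open
in \cite{ANVZ,AVZ}.

\end{document}
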